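# UNIVERSAL CORRELATIONS BETWEEN THE LEVELS OF NEARBY HAMILTONIANS WITH A COMMON RANDOM POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_0$ be an arbitrary bounded deterministic $N\times N$ Hamiltonian, and let $V$ be a GUE matrix, or a GOE matrix if $H_0$ is real. We determine the joint law of the spectra of $H_0+V+P_1,\dots,H_0+V+P_r$ at a bulk energy, on the scale of the level spacing. The $P_j$ are deterministic Hermitian matrices with ${\rm Tr}\,P_j^2$ bounded and $\|P_j\|\to0$. Up to explicit translations, the large $N$ limit depends on $H_0$ and the $P_j$ only through one explicit bilinear form. For two Hamiltonians in the unitary class it is the extended sine process, as predicted by Simons and Altshuler. If $\|P_j\|=O(N^{-1/2})$, the same limit holds for Wigner matrices $V$ with bounded moments.

## 1. Introduction

Two universal laws are expected at short distance for the levels of a deterministic plus random Hamiltonian $H=H_0+V$. We describe them in the unitary class, measuring energies in units of the mean spacing.

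a) For one Hamiltonian, the connected correlation of the level densities at distance $x$ is
$$\delta(x)-\frac{\sin^2\pi x}{\pi^2x^2}.\tag{1.1}$$
Brézin and Hikami [1] derived this for Gaussian $V$ and arbitrary $H_0$.

b) Change the deterministic part to $H_0+P$ and keep the same $V$. Simons and Altshuler [9] predicted that the connected correlation between the old and the new densities, once the mean drift is removed, is
$$C_\Gamma(x)=\int_0^1du\int_1^\infty dv\;e^{-\pi^2\Gamma(v^2-u^2)/2}\cos(\pi ux)\cos(\pi vx).\tag{1.2}$$
The system enters only through the number $\Gamma$, and (1.1) is the limit $\Gamma\to0$.

Property a) is now a theorem for all correlation functions. It holds for Gaussian, Wigner and correlated potentials [2–6], for a class of invariant potentials [7], and in further models reached by loop equations [8].

Less is known about b). If $P$ is itself an independent GUE matrix, (1.2) is the two-time correlation of Dyson's Brownian motion [10, 11]. For $H_0=0$ and Gaussian $V$, unitary invariance allows explicit calculations [12]. For deterministic $P$, Gaussian fluctuations of its matrix elements between eigenvectors have been proved in several models [13, 14]; these govern the first derivative of the levels. Decorrelation results are known for perturbations which exceed the critical size ${\rm Tr}\,P^2\asymp1$ by a power of $N$ [15, 16]. The related orthogonal–unitary crossover [17] has been studied for random perturbations of Wigner matrices [18]. We know of no proof of (1.2) for deterministic $P$, either with a general $H_0$ or with a Wigner potential. The contour integrals of [1] describe one spectrum at a time and do not apply.

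In this article we extend the theorem of [1] to any finite family of Hamiltonians $H_0+P_j$. We assume that $H_0$ is bounded, that the energy is in the bulk, that ${\rm Tr}\,P_j^2$ is bounded and that $\|P_j\|\to0$. No commutation relation and no limiting spectrum are required. For Gaussian $V$ we obtain the joint law of the levels and of the overlaps between eigenvectors. For Wigner $V$ and $\|P_j\|=O(N^{-1/2})$ we obtain the joint law of the levels. Property a) is used as an input.

We first show that some traces built from differences of resolvents are almost conserved along the characteristics of Pastur's equation [19]. The use of characteristics for products of resolvents is taken from [16, 20]. We then show that nearby eigenvectors may be rotated at random, a property postulated for chaotic systems in [21]. Together these reduce the problem to a Gaussian matrix of fixed size. The passage to Wigner matrices uses the moment matching method of [22, 23].

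## 2. A family of deterministic plus random Hamiltonians

We write $\langle A\rangle=N^{-1}{\rm Tr}A$, $\|A\|_2^2={\rm Tr}A^*A$, and $\|A\|$ for the operator norm. The notation $a\lesssim b$ means $a\le Cb$. All data may depend on $N$.

The Gaussian potential has density proportional to $\exp(-\beta N\,{\rm Tr}V^2/4)$, on Hermitian matrices for $\beta=2$ and on real symmetric matrices for $\beta=1$. It can be written as
$$V=N^{-1/2}\sum_\alpha v_\alpha e_\alpha$$
with independent standard real normal variables $v_\alpha$. The $e_\alpha$ are $\sqrt{2/\beta}\,E_{aa}$, $(E_{ab}+E_{ba})/\sqrt\beta$ and, for $\beta=2$, $i(E_{ab}-E_{ba})/\sqrt2$, where $a<b$. We call $V$ a *Wigner matrix* if the $v_\alpha$ are any independent real variables of mean $0$ and variance $1$, with each moment bounded uniformly in $\alpha$ and $N$.

Let $H_0$ be Hermitian, and real if $\beta=1$. Pastur's equation is
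$$M(z)=(H_0-z-m(z))^{-1},\qquad m(z)=\langle M(z)\rangle,\qquad {\rm Im}\,m>0 .$$
At a real energy $E$ put $M=M(E+i0)$ and $\rho=\pi^{-1}{\rm Im}\langle M\rangle$. We assume throughout that
$$\|H_0\|\le C,\qquad \rho\ge 1/C.\tag{2.1}$$
Since ${\rm Im}\,M(z)={\rm Im}(z+m)\,M(z)^*M(z)$, we have $\langle M(z)^*M(z)\rangle\le1$, with equality at $E$. Hence
$${\rm Re}\langle M(z)^2\rangle=\langle M(z)^*M(z)\rangle-2\langle({\rm Im}\,M(z))^2\rangle\le1-2({\rm Im}\,m)^2 .\tag{2.2}$$
Thus $1-t\langle M(z)^2\rangle$ is bounded away from zero for $0\le t\le1$ and $z$ near $E$.

A sequence of deterministic Hermitian matrices $P$ is *admissible* if
$$\|P\|_2\le C,\qquad \|P\|\to0,\qquad {\rm Tr}(P\,{\rm Im}\,M)=0.\tag{2.3}$$
We allow complex $P$ even when $\beta=1$. The last condition is a normalization. It is achieved by subtracting the scalar $\langle P\,{\rm Im}M\rangle/\langle{\rm Im}M\rangle=O(N^{-1/2})$, which only translates the spectrum. Define
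$$\hat P=P+\frac{\langle M^2P\rangle}{1-\langle M^2\rangle},\qquad \sigma(P)=-\frac1\pi{\rm Re\,Tr}\big({\rm Im}M\;\hat PM\hat P\big),$$
$$\Gamma(P,P')=\rho^2\,{\rm Re\,Tr}\big[(M\hat PM)^*(M\hat P'M)\big].\tag{2.4}$$
Both $\sigma$ and $\Gamma$ are bounded on admissible sequences.

Put $X=N\rho(H_0+V-E)$ and $\mathbf P=N\rho P$. Label the eigenvalues $x_k$ of $X$ increasingly, with $x_{-1}<0\le x_0$. Give the eigenvectors independent uniform phases, or signs if $\beta=1$. This basis identifies $\mathbb C^N$ with a subspace of $\ell^2(\mathbb Z)$, and resolvents are extended by zero.

We next describe the limit. Let $P_1,\dots,P_r$ be admissible; zero is allowed. Suppose that
$$\Gamma(P_i,P_j)\to\Gamma_{ij},\qquad\text{and, if }\beta=1,\quad\Gamma(P_i,P_j^T)\to\tilde\Gamma_{ij}.\tag{2.5}$$
This always holds along a subsequence. Set $\tilde\Gamma=0$ if $\beta=2$. Let $(x_k)$ be the ${\rm Sine}_\beta$ process of density one. Let $\Xi_1,\dots,\Xi_r$ be infinite Hermitian matrices, independent of it, with centered jointly Gaussian entries and
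$$\mathbb E\,(\Xi_i)_{kl}(\Xi_j)_{pq}=\Gamma_{ij}\delta_{kq}\delta_{lp}+\tilde\Gamma_{ij}\delta_{kp}\delta_{lq}.\tag{2.6}$$
Let $R_{j,L}$ be the resolvent at $i$ of ${\rm diag}(x_k)+\Xi_j$, restricted to the indices with $|x_k|\le L$.

**Theorem 1.** *Let $V$ be Gaussian and assume (2.1), (2.3) and (2.5). As $L\to\infty$, $R_{j,L}$ converges in probability, in operator norm, to a compact operator $R_j$. As $N\to\infty$,*
$$\Big(\big(X+\mathbf P_j-\sigma(P_j)-i\big)^{-1}\Big)_{j\le r}\longrightarrow(R_j)_{j\le r}$$
*in law, for the operator norm. In particular the point processes*
$$\big\{N\rho(\lambda-E)-\sigma(P_j):\ \lambda\in{\rm spec}(H_0+V+P_j)\big\},\qquad j\le r,\tag{2.7}$$
*converge jointly in law. Their limit depends only on $\beta$, $\Gamma$ and $\tilde\Gamma$.*

The limiting points are the numbers $i+1/\zeta$, where $\zeta$ runs over the nonzero eigenvalues of $R_j$. Norm convergence also gives convergence of the spectral projections, and so of the overlaps between eigenvectors for different $j$.

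**Theorem 2.** *If in addition $\|P_j\|\le CN^{-1/2}$, the processes (2.7) have the same joint limit for every Wigner matrix $V$.*

We use three known facts.

**(U)** For a Wigner matrix $V$ and under (2.1), the correlation functions of $(x_k)$ converge weakly to those of ${\rm Sine}_\beta$ [6, Corollary 2.6]. Hence the point process converges in law.

**(L)** For a Wigner matrix $V$, admissible $P$ and $\zeta$ in a compact subset of the upper half plane, all entries of $(H_0+V+P-E-\zeta/N)^{-1}$ are at most $N^\epsilon$ with probability $1-O(N^{-D})$, for any $\epsilon,D>0$. This is the usual consequence of the local law [6, Theorem 2.2]. It is needed only for Theorem 2.

(For $\beta=1$ the self-consistent equation in [6] has an extra term $M^T/N$. By (2.2) this changes its solution near $E$ by $O(1/N)$.)

**(S)** The number of points of ${\rm Sine}_\beta$ in an interval of length $\ell\ge2$ has variance $O(\log\ell)$ [24]. Put $g_k=(x_k-iy)^{-1}$. Summation by parts gives, in probability as $y\to\infty$,
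$$y\sum|g_k|^2\to\pi,\qquad y^2\sum\bar g_kg_k^2\to\frac{i\pi}2,\qquad\sum|g_k|^p=O(y^{1-p})\quad(p\ge2).\tag{2.8}$$
The same holds for sums over $|x_k|\le L$ when $y=L^c$ with $0<c<1$. For these sums we also have $\sum g_k\to i\pi$ and $\sum|g_k|=O(\log L)$.

## 3. Large $N$ limit of the resolvents

In Sections 3–5 the potential is Gaussian. Fix an admissible $P$ and put
$$g=(X-iy)^{-1},\qquad g'=(X+\mathbf P-iy)^{-1}.$$
It is essential that the following estimates hold for a large $y$ independent of $N$.

**Proposition 3.** *For large $y$ and $N\ge N_0(y)$, with probability at least $1-Cy^{-0.1}$ we have $\|g\|_2^2+\|g'\|_2^2\lesssim1/y$ and*
$$y^2\|g\mathbf Pg\|_2^2=\pi^2\Gamma(P,P)+O(y^{-0.4}),\qquad y^2\,{\rm Tr}\,g^*g\mathbf Pg=O(y^{-0.4}),\tag{3.1}$$
$$y^2\,{\rm Im\,Tr}\,g^*(g'-g)=-\tfrac\pi2\sigma(P)+O(y^{-0.4}),\tag{3.2}$$
$$y\|g'-g+g\mathbf Pg\|_2\lesssim y^{-0.2},\qquad y\|g'-g\|+y\|g\mathbf Pg\|\lesssim y^{-0.1}.\tag{3.3}$$

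*Proof.* Put $z=E+iy/(N\rho)$. For $a=0,1$ let $M_a,m_a$ solve Pastur's equation at $z$ for $H_0+aP$. Set
$$\mu_0=-\frac{\langle M_0^2P\rangle}{1-\langle M_0^2\rangle},\qquad\mu_1=m_1-m_0 .$$
By (2.2) and the implicit function theorem, $\|M_0-M\|=O(y/N)$ and $\mu_a=O(N^{-1/2})$. With $Q=P-\mu_1$,
$$M_1-M_0=M_0(-Q+QM_1Q)M_0.\tag{3.4}$$
Taking the trace gives $\mu_1-\mu_0=O(1/N)$.

Let $V_t$ be the matrix Brownian motion with $V_0=0$ and $V_1=V$. Define
$$G_a=\big(H_0+aP+V_t-z-(1-t)m_a\big)^{-1},\qquad G=G_0,$$
$$D_a=-G\big(P-(1-t)\mu_a\big)G_a .$$
Thus $D_1=G_1-G$, and $D_0$ is its linearization in $P$. Put
$$\eta=\eta_t={\rm Im}\,z+(1-t)\,{\rm Im}\,m_0,\qquad n=N\eta .$$
The number $n$ decreases from order $N$ to $y/\rho\ge y$. At $t=1$ we have $\eta G=yg$, $\eta D_0=-yg\mathbf Pg$ and $\eta D_1=y(g'-g)$. We follow the quantities
$$\delta_a=\langle G_a\rangle-m_a,\quad\varepsilon_a=\langle D_a\rangle-\mu_a,\quad\Theta_a={\rm Tr}\,G^*D_a,\quad\Phi_{ab}={\rm Tr}\,D_a^*D_b .$$

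*Initial values.* At $t=0$ we have $\delta_a=\varepsilon_a=0$ and $\eta=\pi\rho+o(1)$. Since $\|P\|\to0$, (3.4) gives $\|D_a+M\hat PM\|_2\to0$ for both values of $a$.

Write $D_a=M_0Y_aM_0$. The identity $M_0-M_0^*=2i\eta M_0^*M_0$ gives
$$2i\eta\,\Theta_a=N\mu_a-{\rm Tr}\,M_0^*M_0Y_a .$$
By (2.3) and $\langle M^*M\rangle=1$, we have ${\rm Tr}\,M_0^*M_0(P-\mu_a)=-N\mu_a+o(1)$. Therefore at $t=0$, up to errors $o(1)$,
$$\eta^2\Phi_{ab}=\pi^2\Gamma(P,P),\qquad\eta^2\Theta_0=0,\qquad\eta^2\Theta_1=\tfrac i2{\rm Tr}({\rm Im}M\,\hat PM\hat P).\tag{3.5}$$
We show that these quantities are almost conserved.

*The flow.* We have $dV\,Y\,dV=(\langle Y\rangle+\kappa N^{-1}Y^T)\,dt$, where $\kappa=2-\beta$. Itô's formula gives
$$dG_a=-G_a\,dV\,G_a+\big(\delta_aG_a^2+\kappa N^{-1}G_aG_a^TG_a\big)dt,$$
$$dD_a=-G\,dV\,D_a-D_a\,dV\,G_a+\big(\delta_0GD_a+\delta_aD_aG_a+\varepsilon_aGG_a+\kappa N^{-1}\mathcal E_a\big)dt,\tag{3.6}$$
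where $\mathcal E_a=GG^TD_a+GD_a^TG_a+D_aG_a^TG_a$.

Let $k_a=\langle M_a^2\rangle/(1-t\langle M_a^2\rangle)$. It is bounded and satisfies $\dot k_a=k_a^2$. Stop the process when one of the bounds
$$|\delta_a|\le n^{-0.9},\qquad|\langle G_a^2\rangle-k_a|\le n^{-0.8}/\eta,\qquad\eta\|D_a\|_2\le C_1\tag{3.7}$$
becomes an equality. Here $C_1$ exceeds the initial values of $\eta\|D_a\|_2$ by at least one. Before this time, the Ward identity and the Cauchy–Schwarz inequality give
$$\|G_a\|\lesssim\frac1\eta,\qquad\|G_a\|_2\lesssim\frac{\sqrt n}\eta,\qquad|\langle G_aD_b\rangle|+|\langle G_a^*D_b\rangle|\lesssim\frac{n^{-1/2}}\eta .\tag{3.8}$$
Since $G_1=G+D_1$, it follows that
$$\langle G_a^*G_b\rangle=\frac{{\rm Im}\,m_0+O(n^{-1/2})}\eta,\qquad\int|\langle G_aG_b\rangle|\,dt\lesssim1.\tag{3.9}$$
Here and below we use $\int_0^tn_s^{-p}\eta_s^{-q-1}ds\lesssim n_t^{-p}\eta_t^{-q}$ for $p>0$ and $q\ge0$.

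Write $\mathcal M[f]$ for a stopped martingale whose quadratic variation has rate $O(f)$. Apply Doob's inequality at the times when $n$ is halved and sum the probabilities. With probability $1-O(y^{-0.1})$ we get
$$\big|\mathcal M[n^{-2p}\eta^{-2q-1}]\big|\le n^{-p+0.05}\eta^{-q}\quad\text{for all }t.\tag{3.10}$$
We work on this event for the finitely many martingales below.

The martingale ${\rm Tr}(Y\,dV)$ has rate at most $2\|Y\|_2^2/N$. So (3.6)–(3.8) yield
$$d\delta_a=\delta_a\langle G_a^2\rangle\,dt+O(n^{-1}\eta^{-1})\,dt+d\mathcal M[n^{-2}\eta^{-1}],$$
$$d\langle G_a^2\rangle=\langle G_a^2\rangle^2dt+O(n^{-0.9}\eta^{-2})\,dt+d\mathcal M[n^{-2}\eta^{-3}],$$
$$d\varepsilon_a=\varepsilon_a\langle GG_a\rangle\,dt+O(n^{-1.4}\eta^{-1})\,dt+d\mathcal M[n^{-3}\eta^{-1}].$$
The leading errors in the last two lines are $2\delta_a\langle G_a^3\rangle$ and $\delta_0\langle GD_a\rangle+\delta_a\langle D_aG_a\rangle$. By (3.9), (3.10) and Gronwall's lemma,
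$$|\delta_a|\lesssim n^{-0.95},\qquad|\langle G_a^2\rangle-k_a|\lesssim n^{-0.9}/\eta,\qquad|\varepsilon_a|\lesssim n^{-1.4}.\tag{3.11}$$

Next,
$$d\Theta_a=\big(\langle G^*G\rangle+\langle G^*G_a\rangle\big)\Theta_a\,dt+O(n^{-0.4}\eta^{-3})\,dt+d\mathcal M[n^{-1}\eta^{-5}].$$
Indeed, each $\delta$ multiplies a trace of size $O(\sqrt n\,\eta^{-3})$, and $\varepsilon_a$ multiplies one of size $O(n\eta^{-3})$. The terms with $\kappa$ are $O(N^{-1}\sqrt n\,\eta^{-4})$. Because $\dot\eta=-{\rm Im}\,m_0$, the leading coefficient cancels in $d(\eta^2\Theta_a)$, by (3.9). Gronwall's lemma gives
$$\eta^2\Theta_a=(\eta^2\Theta_a)_{t=0}+O(n^{-0.4}).\tag{3.12}$$
In particular ${\rm Tr}\,G_a^*D_b=\Theta_b+a\Phi_{1b}=O(\eta^{-2})$.

Finally,
$$\begin{aligned}d\Phi_{ab}={}&\big(\langle G^*G\rangle+\langle G_a^*G_b\rangle\big)\Phi_{ab}\,dt+\big(\langle G^*D_b\rangle{\rm Tr}\,D_a^*G_b+\langle D_a^*G\rangle{\rm Tr}\,G_a^*D_b\big)dt\\&+O(n^{-0.9}\eta^{-3})\,dt+d\mathcal M[n^{-1}\eta^{-5}].\end{aligned}$$
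The second bracket is $O(n^{-1}\eta^{-3})$ by the previous bound. The same cancellation gives
$$\eta^2\Phi_{ab}=(\eta^2\Phi_{ab})_{t=0}+O(n^{-0.4}).\tag{3.13}$$

For large $y$, (3.11) and (3.13) are strictly stronger than (3.7). So the process is not stopped before $t=1$. At $t=1$, equations (3.5), (3.8), (3.12) and (3.13) give all the assertions except the operator norm bound.

For that bound, note that $\mathcal U=1+2iyg$ and $1+2iyg'$ are unitary, and that $\mathcal U^*g\mathbf Pg=g^*\mathbf Pg$ is Hermitian. With $\mathcal R=g'-g+g\mathbf Pg$ this gives
$$4y^2(g'-g)^*(g'-g)=-2iy\,\mathcal U^*\mathcal R+2iy\,\mathcal R^*\mathcal U .$$
Hence $y^2\|g'-g\|^2\le y\|\mathcal R\|_2$, which completes (3.3). ∎

## 4. Rotations of nearby eigenvectors

Let $\Pi$ project onto the eigenvectors with $|x_k|\le L$, and let $d$ be its rank. Write $A_L$ for the $d\times d$ matrix of $\Pi A\Pi$ in the eigenbasis, and $A_L^\circ$ for its traceless part. Let $U$ be the matrix of all the eigenvectors. Given $(x,U)$, let $\Omega$ be Haar distributed on the unitary group of these $d$ indices, or on the orthogonal group if $\beta=1$.

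**Lemma 4.** *For fixed $L$, the total variation distance between the laws of $(x,U)$ and $(x,U\Omega)$ tends to zero.*

*Proof.* Given $x$, the density of $U$ with respect to Haar measure is proportional to
$$\exp\Big(\frac\beta{2\rho}{\rm Tr}\,H_0U\,{\rm diag}(x)\,U^*\Big).\tag{4.1}$$
Along a coset $\{U\Omega\}$ the exponent varies by at most $CL\sqrt d\,\|(H_0)_L^\circ\|_2$. This bound is constant on the coset.

For a suitable bounded scalar $c$, the matrix $(H_0-c)/\sqrt N$ is admissible. By (3.1) with arbitrarily large $y\ge L$, the variable $\sqrt N\|(H_0)_L^\circ\|_2$ is tight. So is $d$. Hence, with probability tending to one, the conditional density on the coset is uniformly $1+o(1)$. ∎

We shall use the lemma with the elementary bound
$$\mathbb E_\Omega|(\Omega^*S\Omega)_{kl}|^2\le C\|S\|_2^2/d^2\qquad\text{if }{\rm Tr}\,S=0.\tag{4.2}$$

The next statement is a version of the Gaussian fluctuations of [13, 14]. We need it for all the entries jointly, together with independence from the levels.

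**Proposition 5.** *The levels $(x_k)$ and the entries $(\mathbf P_j)_{kl}$ converge, in finite-dimensional distributions, to ${\rm Sine}_\beta$ and the independent Gaussian matrices (2.6).*

*Proof.* If $\beta=1$, add the transposes $P_j^T$ to the family. They are admissible, and $\Gamma$ is unchanged when both arguments are transposed.

By (3.1) the entries are tight. Take a subsequential limit $(x,\Xi_j)$. By (U), $x$ is ${\rm Sine}_\beta$. By Lemma 4, given $x$, the joint law of the $(\Xi_j)_L$ is invariant under conjugation by $\Omega$. By Proposition 3 with $y=L$, with probability tending to one as $L\to\infty$,
$$d\asymp L,\qquad\|(\Xi_j)_L\|_2\lesssim L,\qquad\|(\Xi_j)_L\|\lesssim L^{0.9}.$$

Fix a finite set $J$ of indices. The columns of $\Omega$ indexed by $J$ have the law of $Z(Z^*Z)^{-1/2}$, where $Z$ is a standard Gaussian $d\times|J|$ matrix. Since $Z^*Z/d\to1$, the $J\times J$ block of $\Omega^*(\Xi_j)^\circ_L\Omega$ is asymptotic to $d^{-1}Z^*(\Xi_j)_L^\circ Z$.

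A real linear functional of these blocks is a centered quadratic form in $Z$. Its matrix has bounded Hilbert–Schmidt norm and operator norm $O(L^{-0.1})$, so the form is asymptotically normal. The covariances have the form (2.6), with the tight random coefficients $d^{-2}{\rm Tr}(\Xi_i)^\circ_L(\Xi_j)^\circ_L$. The scalars $d^{-1}{\rm Tr}(\Xi_j)_L$ are then tight as well, because $(\Xi_j)_{00}$ does not depend on $L$.

Let $L\to\infty$ along a subsequence. We conclude that, given $x$ and some random parameters $\hat c_j$ and $\hat\Gamma_{ij}$, the matrices $\Xi_j-\hat c_j$ are centered Gaussian with covariance of the form (2.6). By (2.8) and a second moment computation, as $y\to\infty$,
$$y^2\sum_{k,l}|g_k|^2|g_l|^2|(\Xi_j)_{kl}|^2\to\pi^2\hat\Gamma_{jj},\qquad y^2\sum_k\bar g_kg_k^2(\Xi_j)_{kk}\to\frac{i\pi}2\hat c_j\tag{4.3}$$
in probability.

It remains to check that, for fixed $y$, these sums are the large $N$ limits of the two traces in (3.1). We must show that the indices outside the window $|x_k|\le L$ contribute little as $L\to\infty$, uniformly in large $N$. For those indices $|g_l(iy)|^2\le2|g_l(iL)|^2$. The following bounds hold in probability.

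- In the second sum they contribute at most $y^2\|(1-\Pi)g\|_2\|g\mathbf Pg\|_2=O(L^{-1/2})$.
- In the first sum, the terms with both indices outside give $O(y^2/L^2)$, by (3.1) at height $L$.
- For $k$ inside, put $b_k=\sum_{l\text{ outside}}|g_l(iL)|^2|\mathbf P_{kl}|^2$. Then $\sum_kb_k=O(1)$ by (3.1). After rotation by $\Omega$, each $b_k$ has conditional mean $d^{-1}\sum_kb_k$. So the mixed terms give $O(y/L)$.

Comparing (4.3) with (3.1), we find $\hat c_j=0$ and $\hat\Gamma_{jj}=\Gamma_{jj}$. The same argument for $P_i+P_j$ identifies the other covariances. The parameters are deterministic, so the $\Xi_j$ are independent of $x$. ∎

## 5. Universal correlations

Proposition 5 alone does not determine the perturbed levels, since each level is coupled to all the distant ones. We now show that the net effect of the distant levels is the translation $\sigma(P)$.

In this section $O_P$ and $o_P$ refer to probability in the limit $N\to\infty$ followed by $L\to\infty$.

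**Proposition 6.** *For $P=P_j$,*
$$\big\|(X+\mathbf P-\sigma(P)-i)^{-1}-(X_L+\mathbf P_L-i)^{-1}\Pi\big\|=o_P(1).$$

*Proof.* Put $\Pi'=1-\Pi$ and $K=\Pi'\mathbf P\Pi$. Let $X_{\rm out}$ be the compression of $X+\mathbf P$ to the range of $\Pi'$. Schur's formula gives
$$g'_L=\big(X_L+\mathbf P_L-\Sigma(y)-iy\big)^{-1},\qquad\Sigma(y)=K^*(X_{\rm out}-iy)^{-1}K.\tag{5.1}$$

*Step 1: size of $\Sigma$.* Take $y=L$ and work on the event of Proposition 3. The difference $\Delta=g'_L-g_L$ satisfies $\|\Delta\|_2\lesssim L^{-1}$ and $\|\Delta\|\lesssim L^{-1.1}$, while $\|g_L^{-1}\|\le2L$. Expanding $(g_L+\Delta)^{-1}$, we get
$$\big\|\mathbf P_L-\Sigma(L)+g_L^{-1}\Delta g_L^{-1}\big\|_2\lesssim L^{0.9}.$$
With the first bound in (3.3), this gives $\|\Sigma(L)\|_2\lesssim L^{0.9}$.

Schur's formula for the other block shows that
$$(X_{\rm out}-iL)^{-1}=\Pi'g'\Pi'-\Pi'g'\Pi\,(g'_L)^{-1}\Pi g'\Pi'=\Pi'g+O(L^{-1.1})$$
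in norm. Since $\|\Pi'g\|\le1/(\sqrt2L)$, the matrix $X_{\rm out}$ has no eigenvalue in $[-L/2,L/2]$.

Put $Z=(X_{\rm out}-iL)^{-1}K$. Then $Z^*Z={\rm Im}\,\Sigma(L)/L$, so $\|Z^*Z\|_2\lesssim L^{-0.1}$. For $0\le y,y'\le L$, the resolvent identity and the spectral gap give $\Sigma(y)-\Sigma(y')=(y-y')Z^*AZ$ with $\|A\|\le5$. Hence
$$\|\Sigma(y)-\Sigma(y')\|_2\lesssim|y-y'|L^{-0.1},\qquad\|\Sigma(y)\|_2\lesssim L^{0.9}.$$
Write $-\Sigma(y)=s(y)+S(y)$, with $s$ scalar and $S$ traceless. The number $s(0)$ is real. Since $d\asymp L$,
$$|s(y)|\lesssim L^{0.4},\qquad|s(y)-s(0)|\lesssim yL^{-0.6}.\tag{5.2}$$

*Step 2: weighted bounds.* Let $y$ be $L^{0.01}$ or $L^{0.45}$, and put $w=|g_L|^{1/2}$. Replacing $U$ by $U\Omega$ does not change the operators $K$ and $X_{\rm out}$. It therefore conjugates the matrix $S=S(y)$ by $\Omega$. Lemma 4, (4.2) and (S) give
$$\|wSw\|_2=O_P(L^{-0.1}\log L),\qquad y^2\sum_k|g_k|^3|S_{kk}|=O_P(L^{-0.1}).\tag{5.3}$$
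Proposition 5 and Wick's formula give
$$\|w\mathbf P_Lw\|_2=O_P(\log L),\qquad\|w\mathbf P_Lw\|^4\le{\rm Tr}(w\mathbf P_Lw)^4=O_P(y^{-1}\log^2L).\tag{5.4}$$
Computing the mean and variance given $x$, and using (S), we also get
$$y^2{\rm Tr}\,g_L^*g_L^2\mathbf P_L=o_P(1),\qquad y^2{\rm Tr}\,g_L^*g_L^2\mathbf P_Lg_L\mathbf P_L=\frac{i\pi}2\cdot i\pi\,\Gamma_{jj}+o_P(1).\tag{5.5}$$
The last limit is real.

*Step 3: the scalar part.* Take $y=L^{0.45}$. Put $T=\mathbf P_L+s+S$ and $Y=wTw$. By (5.2)–(5.4), $\|Y\|=O_P(L^{-0.05})$. So, with probability tending to one, (5.1) has the convergent expansion
$$g'_L=\sum_{p\ge0}g_L(-Tg_L)^p .$$
We insert it into $y^2{\rm Tr}\,g^*(g'-g)$.

The indices outside the window contribute at most
$$y^2\|\Pi'g\|_2\|g'-g\|_2=O_P(yL^{-1/2})=o_P(1).$$
By (2.8), (5.3) and (5.5), the term $p=1$ is $-i\pi s/2+o_P(1+|s|)$.

A term with $p\ge2$ is at most $\|Y\|_2^2\|Y\|^{p-2}$. Put $Y'=w(s+S)w$. Replacing $T$ by $\mathbf P_L$ in the term $p=2$ costs at most $\|Y'\|_2(\|Y'\|_2+2\|w\mathbf P_Lw\|_2)$. Now
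$$\|Y'\|_2=O_P\big(|s|y^{-1/2}+L^{-0.1}\log L\big),\qquad|s|^2/y\lesssim|s|L^{-0.05}.$$
Hence this cost, and the sum of all terms with $p\ge3$, are $o_P(1+|s|)$.

Taking imaginary parts and using (5.5) and (3.2), we obtain ${\rm Re}\,s=\sigma(P)+o_P(1+|s|)$. By (5.2), $s$ differs from the real number $s(0)$ by $o_P(1)$. Since $\sigma(P)$ is bounded,
$$s(0)=\sigma(P)+o_P(1).\tag{5.6}$$

*Step 4: the resolvent.* Take $y=L^{0.01}$. By (5.3), (5.4) and (5.6), we again have $\|Y\|=o_P(1)$. Put
$$h(\zeta)=(X_L+\mathbf P_L+s(0)-\zeta)^{-1}\Pi,\qquad f(\zeta)=(X+\mathbf P-\zeta)^{-1}.$$
Both $g'_L$ and $h(iy)$ have the form $wAw$ with $\|A\|\le2$, with probability tending to one. The resolvent identity, (5.2) and (5.3) then give $\|g'_L-h(iy)\|=O_P(L^{-0.1})$.

The other blocks of $g'$ are $O_P(L^{-0.05})$. This follows from Schur's formula, the spectral gap of $X_{\rm out}$ and $\|Z\|\lesssim L^{-0.05}$. Thus $\|f(iy)-h(iy)\|=O_P(L^{-0.05})$.

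Finally,
$$f(\zeta)-h(\zeta)=\big(1+(\zeta-iy)f(\zeta)\big)\big(f(iy)-h(iy)\big)\big(1+(\zeta-iy)h(\zeta)\big).$$
At $\zeta=\sigma(P)+i$ this is $O_P(y^2L^{-0.05})=o_P(1)$. Equation (5.6) completes the proof. ∎

*Proof of Theorem 1.* By Proposition 5, the truncated resolvents converge in law to the $R_{j,L}$, jointly for any finitely many values of $L$. By Proposition 6, $\|R_{j,L}-R_{j,L'}\|\to0$ in probability as $L,L'\to\infty$. So the limits $R_j$ exist and are compact. Proposition 6 also allows us to exchange the limits in $N$ and $L$. Nonzero eigenvalues of compact operators, counted with multiplicity, are continuous in the norm. This gives the convergence of (2.7). ∎

Since the limit depends only on $\beta$, $\Gamma$ and $\tilde\Gamma$, we may compute it in any convenient example. For $H_0=0$ and $E=0$ we have $M=i$ and $\rho=1/\pi$. For traceless $P$ this gives $\sigma(P)=0$ and $\Gamma(P,P)=\pi^{-2}{\rm Tr}P^2$.

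**Corollary 7.** *Let $\beta=2$, and let $V$, $H_0$, $E$ and $P$ satisfy the assumptions of Theorem 1 or Theorem 2, with $\Gamma(P,P)\to\Gamma>0$. The processes (2.7) for $H_0+V$ and $H_0+V+P$ converge to the determinantal process on two copies of $\mathbb R$ with kernel*
$$K_{00}=K_{11}=\frac{\sin\pi x}{\pi x},$$
$$K_{01}=\int_0^1e^{\pi^2\Gamma u^2/2}\cos(\pi ux)\,du,\qquad K_{10}=-\int_1^\infty e^{-\pi^2\Gamma v^2/2}\cos(\pi vx)\,dv,$$
*where $x$ is the difference of the arguments. All joint correlation functions converge weakly. In particular the connected cross-correlation tends to (1.2).*

*Proof.* Take $H_0=0$ and $E=0$. Let $P$ be the traceless part of $\pi(\Gamma/N)^{1/2}V'$, where $V'$ is an independent GUE matrix, and apply Theorem 1 conditionally on $V'$. The scalar removed from $P$ is $o(1/N)$. This pair is Dyson's Brownian motion at two times, and its limit is known to have the stated kernel [11].

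In the general case, (U) applied to $H_0$ and to $H_0+P$ bounds all moments of the number of points in a bounded interval. So the mixed moments converge too. The connected cross-correlation of the limit is $-K_{01}K_{10}=C_\Gamma$. ∎

There is also a consequence for a single Hamiltonian. Let $\beta=1$, and let $P$ be purely imaginary, with $\|P\|_2\le C$ and $\|P\|\to0$. Then $P$ is admissible and $\hat P=P$. Suppose that $\pi^{-2}{\rm Tr}({\rm Im}M\,P)^2\to\Gamma$. By Theorem 1, the process (2.7) has the same limit as for $H_0=0$, $E=0$ and an imaginary Gaussian $P$ with $\mathbb E|P_{ab}|^2=\pi^2\Gamma/N^2$. This is the crossover ensemble of Pandey and Mehta [17]. Here its statistics arise from a deterministic breaking of time reversal symmetry.

## 6. Non-Gaussian potentials

We now prove Theorem 2. Put $\tau=N^{-\nu}$, with $\nu>0$ small. By the moment matching lemma [23, Chapter 16], there is a Wigner matrix $W$ such that the coordinates of
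$$\tilde V=\sqrt{1-\tau}\,W+\sqrt\tau\,V^{\rm Gauss}$$
have the same first three moments as those of $V$, and the same fourth moments up to $O(\tau)$. We first prove Theorem 1 for $\tilde V$, and then compare $\tilde V$ with $V$.

Both steps use the following interpolation between two ensembles. Let each $v_\alpha$ independently follow the second law with probability $u$, and the first law otherwise. Then
$$\frac d{du}\mathbb E_uF=\sum_\alpha\big(\mathbb E_u^{\alpha,2}F-\mathbb E_u^{\alpha,1}F\big),\tag{6.1}$$
where $\mathbb E_u^{\alpha,i}$ forces $v_\alpha$ to follow the $i$-th law.

*Initial estimates.* Let $F$ be the normalized trace of a product of bounded deterministic matrices and at most four resolvents $(A+\sqrt{1-\tau}\,W-z)^{-1}$. Here each $A$ is deterministic and Hermitian, and $|{\rm Im}\,z|\gtrsim\tau$. We claim that
$$\mathbb E\,\big|F(W)-\mathbb EF(V^{\rm Gauss})\big|\lesssim N^{-1}\tau^{-C},\tag{6.2}$$
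with an absolute exponent $C$.

For $p\le4$, the derivative $\partial_\alpha^pF$ is $N^{-1-p/2}$ times a bounded number of traces ${\rm Tr}\,Y_1e_\alpha\cdots Y_pe_\alpha$. The $Y_i$ have norm $O(\tau^{-C})$ and do not depend on $\alpha$. If $p$ is odd and $e_\alpha$ is supported at $(a,b)$ and $(b,a)$ with $a\neq b$, each term contains an entry $(Y_i)_{ab}$ or $(Y_i)_{ba}$. Hence
$$|\partial_\alpha^pF|\lesssim N^{-1-p/2}\tau^{-C},\qquad\sum_\alpha|\partial_\alpha F|^2\lesssim N^{-2}\tau^{-C},\qquad\sum_\alpha|\partial^3_\alpha F|\lesssim N^{-1}\tau^{-C}.$$
Expand at $v_\alpha=0$. The $\alpha$-th term in the Efron–Stein inequality is $O(\mathbb E|\partial_\alpha F|^2+N^{-4}\tau^{-C})$. The $\alpha$-th term in (6.1) is $O(\mathbb E_u|\partial_\alpha^3F|+N^{-3}\tau^{-C})$. Summing over $\alpha$ proves (6.2).

*Proposition 3 for $\tilde V$.* Start the flow of Section 3 at time $t_*=1-\tau$ from $V_{t_*}=\sqrt{t_*}\,W$, keeping the same $m_a$ and $\mu_a$. Since $\|P\|\lesssim N^{-1/2}$, the quantities
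$$\langle G_a\rangle,\qquad\langle G_a^2\rangle,\qquad\sqrt N\langle D_a\rangle,\qquad N^{-1/2}\Theta_a,\qquad\Phi_{ab}$$
at time $t_*$ have the form $F$. For small $\nu$, with probability tending to one, they lie within $N^{-0.99}$ of their Gaussian means.

This is true in particular for the Gaussian flow, which satisfies (3.11)–(3.13) with probability at least $1/2$. So the means satisfy these bounds at time $t_*$. The same then holds for $W$, with probability tending to one. The stopping time argument continues from $t_*$ to $1$ without change.

*Lemma 4 for $\tilde V$.* Condition on $W$ and put $A=H_0+\sqrt{t_*}\,W$. With probability tending to one, $\|A\|\le C$. Formula (4.1) holds with $A/\tau$ in place of $H_0$. So we need $\|A_L^\circ\|_2=o(\tau)$ in probability.

At time $t_*$ we have $\eta\asymp\tau$ and
$$|\langle G^*G^2\rangle|=\frac{|\langle G^2\rangle-\langle G^*G\rangle|}{2\eta}\gtrsim\eta^{-2}.$$
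Define, at that time,
$$c=\frac{\langle G^*G^2A\rangle}{\langle G^*G^2\rangle}=O(1),\qquad Q=\sqrt{\tau/N}\,(A-c),\qquad\mu=-\langle GQG\rangle .$$
The process $D=-G(Q+(t-t_*)\mu)G$ satisfies (3.6) with $a=0$ and $\varepsilon=\langle D\rangle-\mu$. Initially $\varepsilon=0$, ${\rm Tr}\,G^*D=0$ and $\eta\|D\|_2\lesssim1$. These are the only properties of the initial value of $D$ used in (3.11)–(3.13). Hence $\eta\|D\|_2\lesssim1$ at $t=1$, with probability $1-O(y^{-0.1})-o(1)$.

It follows that $\sqrt{N\tau}\,\|A_L^\circ\|_2$ is tight. For $\nu<1/3$ this is the required bound. The proofs of Propositions 5 and 6 used only Proposition 3, Lemma 4, (U) and (S). Theorem 1 therefore holds for $\tilde V$.

*Removal of the Gaussian part.* Let $\phi_j(\zeta)$ be the sum of ${\rm Im}(x-\zeta)^{-1}$ over the points $x$ of the $j$-th process (2.7). Let $F$ be a smooth bounded function, with bounded derivatives, of finitely many $\phi_j(\zeta)$ with ${\rm Im}\,\zeta>0$.

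Each $\partial_\alpha^p\phi_j$ is $N^{-1-p/2}$ times a bounded sum of products of resolvent entries, with one entry of the squared resolvent. By (L) and the Ward identity, $|\partial_\alpha^pF|\le N^{-p/2+\epsilon}$ for $1\le p\le5$, with probability $1-O(N^{-D})$. This holds for all the interpolating ensembles. By a resolvent expansion it persists when $v_\alpha$ is moved within $[-N^{0.1},N^{0.1}]$. On the exceptional event the derivatives are bounded by a fixed power of $N$.

Expanding (6.1) to fourth order and using the matching moments, we find
$$|\mathbb EF(V)-\mathbb EF(\tilde V)|\lesssim N^{2+\epsilon}\big(\tau N^{-2}+N^{-5/2}\big)\to0\qquad(\epsilon<\nu).$$

The variables $\phi_j(i)$ are tight for $\tilde V$ by Proposition 3, and hence also for $V$. The functions $(1+x^2)\,{\rm Im}(x-\zeta)^{-1}$ span a dense subspace of $C(\mathbb R\cup\{\infty\})$. So every continuous compactly supported linear statistic is approximated by a combination of the $\phi_j(\zeta)$, with error an arbitrarily small multiple of $\phi_j(i)$. The processes (2.7) thus have the same joint limit for $V$ and $\tilde V$. This proves Theorem 2. ∎

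## 7. Conclusion

The short-distance universality of [1] extends from one Hamiltonian to finite families which share a random potential. Under (2.1) and (2.3), a deterministic perturbation acts on nearby levels as a Gaussian matrix independent of them. The matrices $H_0$ and $P_j$ survive only in the density $\rho$, the translations $\sigma$ and the form $\Gamma$ of (2.4). For Wigner potentials we proved this for the levels, when $\|P_j\|=O(N^{-1/2})$.

We have not treated spectral edges, the regime ${\rm Tr}\,P^2\to\infty$, or perturbations with eigenvalues of order one. In the last case different laws are expected [12].
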